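\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=22mm]{geometry}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\hD}{\widehat{D}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{The exact low-prevalence efficiency of non-adaptive group testing\\ with precise load measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
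In the group testing model of Joly and Mallein, defective items carry independent random loads, and a test returns the largest load in a pool, on a scale of $K$ levels. We consider $N$ independent items with prevalence $p\to0$, and set $M=\min(K,pN)$. Suppose that $M^{m-2}\ll 1/p\ll M^{m-1}$ for a fixed integer $m\ge2$. For every fixed false negative rate $\epsilon\in(0,1)$, and with $O(pN)$ false positives allowed, we determine the limit $e_m(\epsilon)$ of the optimal number of tests per defective item, over all non-adaptive designs and all decoders. An item can essentially be found if and only if it is the maximum of $m$ nearly disjoint pools, so the optimal cost is a step function of $\log M/\log(1/p)$.

For $m=2$ the limit is explicit, and the grid algorithm of Joly and Mallein, run with at most two choices of parameters, approaches it for every $\epsilon$. In the limit, each identified defective item costs at least $18/5$ tests, and this is sharp for $m=2$ as $\epsilon\to1$. The limits are the same for all load densities bounded above and below, and for known individual risks of size $O(p)$. They are also the same for a model of RT-qPCR without detection limit, in which a test returns the logarithm of the total viral load plus Gaussian noise.
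\end{abstract}

\section{Introduction}

Group testing, which goes back to Dorfman \cite{Dor43}, looks for the few defective items of a large population by testing pools of items. We study \emph{one-step}, or non-adaptive, procedures, in which all pools are chosen before any result is known. We refer to \cite{AJS19} for a survey.

When tests are binary, the price of a given sensitivity is known. If there are $k=N^\theta$ defective items among $N$, with $0<\theta<1$, then finding a fraction $1-\epsilon$ of them takes $(1-\epsilon+o(1))k\log_2(N/k)$ tests \cite{SC17,MS25}. A PCR test also measures a viral load, and the load of a pool is usually dominated by that of a single sample. Joly and Mallein \cite{JM20} modelled this by tests that return the largest load in the pool. Their algorithm arranges the items on a grid, tests the lines in $L$ directions, and declares an item defective when the smallest of its $L$ readings is positive and occurs at least twice. With exact readings and a fixed false negative rate, it uses a bounded number of tests per defective item.

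They optimized over the parameters of their grid. Here we optimize over all designs and all decoders. We also treat several features that they left aside: noise, the fact that viral loads add up, non-uniform loads and unequal risks.

\paragraph{Loads and their measure.}
Fix constants $A\ge1$ and $\sigma>0$. Each item $i\in\{1,\dots,N\}$ is defective with probability $p_i$, independently of the others. We write $D$ for the set of defective items, $k=\sum_i p_i$ for its mean size and $p=k/N$ for the prevalence. We assume that $0<p_i\le Ap$. A non-defective item has load $x_i=0$. The loads of the defective items are independent, with a common density $f$ on $[0,1]$ such that $1/A\le f\le A$.

A pool with no defective item is reported as negative. For any other pool $a$, the reading $R_a$ is given by one of the following measures, where $K$ is a positive integer.
\begin{description}
\item[Rounded measure:] $R_a=\max_{i\in a}\lceil Kx_i\rceil$.
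\item[Exact measure:] $R_a=\max_{i\in a}x_i$. In this case we set $K=\infty$.
\item[PCR measure:] $R_a=\log\big(\sum_{i\in a\cap D}e^{Kx_i}\big)+\sigma G_a$, where the $G_a$ are independent standard Gaussian variables, independent of everything else.
\end{description}
The first two, with $A=1$, are the models of \cite{JM20}. In the third, viral loads range from $1$ to $e^K$, they add up in a pool, and their logarithm is read with noise, in the spirit of \cite{BMR21}. Dividing the total load by the size of the pool would only shift $R_a$ by a known amount.

The \emph{resolution} of the problem is
\[
M=\min(K,k).
\]
All limits are taken along a sequence of problems in which $p\to0$ and $M\to\infty$.

\paragraph{Efficiency at a given sensitivity.}
A one-step procedure consists of $T$ pools, possibly repeated, and of a decoder that maps the readings to a set $\hD$ of items declared defective. Both may depend on all the parameters, including $(p_i)$ and $f$. Both may be randomized, with $T$ deterministic. Since a sample can only be split so many times, each item may enter at most $L_{\max}$ pools. The value $L_{\max}=\infty$ is allowed. We set
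\[
FNR=\frac{\E|D\setminus\hD|}{k},\qquad FPR=\frac{\E|\hD\setminus D|}{k},\qquad
E^*(\epsilon,\eta)=\min\Big\{\frac TN: FNR\le\epsilon,\ FPR\le\eta\Big\},
\]
where the minimum is over all one-step procedures. False positives are counted per defective item, so that $\hD$ has mean size $O(k)$.

\paragraph{Main results.}
A \emph{profile} is a finite sequence $\bl=(\lambda_1,\dots,\lambda_L)$ of positive numbers, with $0\le L\le L_{\max}$. It describes an item placed in $L$ pools, which contain on average $\lambda_1,\dots,\lambda_L$ defective items. A profile is \emph{regular} if its entries are equal. The empty profile, which stands for an untested item, is regular. Let $\phi_m(\bl,u)$ be the probability of at least $m$ successes in independent trials with success probabilities $e^{-\lambda_1u},\dots,e^{-\lambda_Lu}$. The \emph{cost} and the \emph{sensitivity} of $\bl$ are
\[
c(\bl)=\sum_{\ell=1}^L\frac1{\lambda_\ell}
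\qquad\text{and}\qquad
s_m(\bl)=\int_0^1\phi_m(\bl,u)\,\dd u .
\]
A \emph{mixture} is a finite family of profiles $\bl^j$ with positive weights $w_j$ that sum to $1$. Its cost is $\sum_jw_jc(\bl^j)$ and its sensitivity is $\sum_jw_js_m(\bl^j)$. We define
\begin{equation}\label{eq:em}
e_m(\epsilon)=\inf\big\{\text{cost of a mixture with sensitivity at least }1-\epsilon\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix an integer $m\ge2$, and fix $L_{\max}\ge m$, $\epsilon\in(0,1)$ and $\eta>0$. For each of the three measures, the following hold as $p\to0$ and $M\to\infty$.
\begin{enumerate}
\item[(i)] If $pM^{m-1}\to\infty$, then $\limsup E^*(\epsilon,\eta)/p\le e_m(\epsilon)$.
\item[(ii)] If $pM^{m-2}\to0$, then $\liminf E^*(\epsilon,\eta)/p\ge e_m(\epsilon)$.
\end{enumerate}
When both conditions hold, the optimal number of tests is therefore $(e_m(\epsilon)+o(1))k$.
\end{theorem}

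The limit does not depend on $\eta$, $\sigma$, $f$, $(p_i)$ or the measure. The case $m=2$ is that of high resolution, $K\gg1/p$ and $N\gg1/p^2$. In that case we solve the variational problem \eqref{eq:em}.

\begin{theorem}\label{thm:grid}
Let $L_{\max}\ge2$. The infimum defining $e_2(\epsilon)$ can be restricted to mixtures of at most two regular profiles. Equivalently, $e_2$ is the lower convex envelope of the point $(1,0)$ and of the points $(\epsilon_{L,\lambda},L/\lambda)$, for integers $2\le L\le L_{\max}$ and $\lambda>0$, where
\begin{equation}\label{eq:regular}
\epsilon_{L,\lambda}=\frac1\lambda\bigg((1-e^{-\lambda})^L+\sum_{j>L}\frac{(1-e^{-\lambda})^j}{j}\bigg).
\end{equation}
\end{theorem}

Regular profiles are realized by grids (Remark~\ref{rem:grid}). Hence, in the models of \cite{JM20} at high resolution, no one-step procedure is asymptotically better than the grid algorithm, at any false negative rate. One only has to allow two different grids on two parts of the population, or one grid and an untested part.

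\begin{theorem}\label{thm:steps}
Let $2\le m\le L_{\max}$ and $\kappa_m=\min_{m\le L\le L_{\max}}L\big/\sum_{j=m}^L\frac1j$. Then $e_m(\epsilon)\ge\kappa_m(1-\epsilon)$ for all $\epsilon\in(0,1)$, and $e_m(\epsilon)/(1-\epsilon)\to\kappa_m$ as $\epsilon\to1$. If $L_{\max}\ge3$, then $\kappa_2=18/5$. If $L_{\max}>m$, then $e_m(\epsilon)<e_{m+1}(\epsilon)$ for all $\epsilon\in(0,1)$.
\end{theorem}

\paragraph{Earlier work.}
Tests that return the largest load are now often called \emph{tropical}, after Wang, Gabrys and Vardy \cite{WGV22}, whose constructions also add samples to a pool with chosen delays. We use no delays. Paligadu, Johnson and Aldridge \cite{PJA23} study exact recovery with a fixed number of levels. They prove a counting bound for all designs, and thresholds for Bernoulli designs. In the related cascaded model, where a test names the first defective item of an ordered pool, McMorrow, Karamchandani and Jaggi \cite{MKJ26} find a fraction $1-\epsilon$ of the defective items with $O(k\log(1/\epsilon))$ tests, and ask for the optimal dependence on $\epsilon$. For the present problem the closest result is the upper bound of \cite{JM20}. We know of no earlier matching lower bound at a fixed value of $\epsilon$.

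Our algorithm is a direct variant of that of \cite{JM20}. Decoding from repeated values is older, and appears in \cite{LM05,SBB06}. Most of the work lies in the lower bound. There we use Harris' inequality \cite{Har60}, and we share the cost of a pool among its items, as was done for binary tests in \cite{MT11,Ald19,CGHL21}. In those works Harris' inequality bounds the probability that an item is hidden in \emph{all} its pools. It does not bound the probability of being seen twice, which overlaps between pools can increase. We deal with this by grouping heavily overlapping pools into clusters. An encoding argument, of the general type surveyed in \cite{MMR17}, then shows that a whole cluster is worth only one reading.

\paragraph{Organization of the paper.}
Section~\ref{sec:algo} describes the algorithm, and Section~\ref{sec:rates} computes its error rates, which proves Theorem~\ref{thm:main}(i). Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(ii). Theorems~\ref{thm:grid} and~\ref{thm:steps} are proved in Section~\ref{sec:sizes}. Section~\ref{sec:open} gives some consequences and open questions.

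\section{The Layered Pool Testing algorithm}\label{sec:algo}

The parameter of the algorithm is a fixed mixture $(w_j,\bl^j)$. We use it when $pM^{m-1}\to\infty$.

\paragraph{Defining the layers.}
Each item is assigned to class $j$ with probability $w_j$. Class $j$ has one layer of pools for each entry of $\bl^j$, and its layer $\ell$ consists of $T_{j,\ell}=\lceil w_jk/\lambda^j_\ell\rceil$ pools. Each item of class $j$ enters one uniformly chosen pool in each layer of that class. All these choices are independent.

\paragraph{Declaring the positives.}
An item is declared defective if $m$ of its pools are not negative and have readings that agree. For the rounded and exact measures, readings agree if they are equal. For the PCR measure, they agree if they lie in an interval of length $\omega$, where $\omega\to\infty$ so slowly that
\begin{equation}\label{eq:omega}
\omega^{m-1}=o(pM^{m-1}).
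\end{equation}
We set $\omega=1$ for the first two measures, so that \eqref{eq:omega} always holds.

\paragraph{Efficiency and its optimization.}
Since $k\to\infty$, the ratio $T/k$ converges to the cost of the mixture. The next section shows that the fraction of defective items found is asymptotically at least the sensitivity of the mixture, which leads to \eqref{eq:em}.

A profile can be represented by independent exponential \emph{clocks} $\xi_1,\dots,\xi_L$ with rates $\lambda_1,\dots,\lambda_L$, trial $\ell$ being a success if $\xi_\ell>u$. Let $\xi_{(m)}$ be the $m$th largest clock, with $\xi_{(m)}=0$ if $L<m$. Then
\begin{equation}\label{eq:clocks}
c(\bl)=\E(\xi_1+\dots+\xi_L),\qquad s_m(\bl)=\E\min(1,\xi_{(m)}).
\end{equation}

\begin{lemma}\label{lem:dual}
The function $e_m$ is finite, convex and continuous on $(0,1)$, and on this interval
\[
e_m(\epsilon)=\sup_{\mu>0}\frac{1-\epsilon-\Phi(\mu)}{\mu},
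\qquad\text{where}\quad
\Phi(\mu)=\sup_\bl\big(s_m(\bl)-\mu c(\bl)\big).
\]
The same holds if only regular profiles are allowed in the definitions of $e_m$ and $\Phi$.
\end{lemma}

\begin{proof}
The regular profile with $m$ entries $\lambda$ has sensitivity tending to $1$ as $\lambda\to0$, so $e_m$ is finite. A mixture of mixtures is a mixture, so $e_m$ is convex on $(0,1]$, hence continuous on $(0,1)$. Averaging the inequality $s_m-\mu c\le\Phi(\mu)$ over a mixture shows that $e_m(\epsilon)$ is at least the stated supremum.

By \eqref{eq:clocks} we have $s_m\le c$, so $e_m(\epsilon)>0=e_m(1)$. A supporting line of $e_m$ at $\epsilon$ thus has a negative slope, which we write as $-1/\mu$. Every profile satisfies
\[
c(\bl)\ge e_m(1-s_m(\bl))\ge e_m(\epsilon)-\frac{1-s_m(\bl)-\epsilon}{\mu}.
\]
Hence $\Phi(\mu)\le1-\epsilon-\mu e_m(\epsilon)$, which gives the reverse inequality.
\end{proof}

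\section{Error rates of the algorithm}\label{sec:rates}

\begin{proposition}\label{prop:rates}
If $pM^{m-1}\to\infty$, the Layered Pool Testing algorithm satisfies
\[
\limsup FNR\le1-\sum_jw_js_m(\bl^j)\qquad\text{and}\qquad FPR\to0 .
\]
\end{proposition}

\begin{proof}
Fix an item $i$, and condition on its class $j$ and its pools $a_1,\dots,a_L$. All estimates below are uniform in $i$. For a non-empty set $J$ of layers, the mean number of other defective items that lie in all the pools $a_\ell$, $\ell\in J$, is
\begin{equation}\label{eq:blocks}
(k-p_i)\,w_j\prod_{\ell\in J}T_{j,\ell}^{-1}=O(k^{1-|J|}).
\end{equation}
In particular the number $n$ of other defective items in $a_1\cup\dots\cup a_L$ has bounded mean. Write $G^*=\max_\ell|G_{a_\ell}|$.

Suppose first that $i$ is defective. The variable $u=\int_{x_i}^1f$ is uniform on $[0,1]$. Given $u$, the probability that $i$ has the largest load in each of the pools $a_\ell$, $\ell\in J$, is
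\[
\prod_{i'\ne i}\bigg(1-p_{i'}\,u\,w_j\Big(1-\prod_{\ell\in J}\big(1-T_{j,\ell}^{-1}\big)\Big)\bigg)
\longrightarrow\prod_{\ell\in J}e^{-\lambda^j_\ell u}.
\]
By inclusion--exclusion and dominated convergence, $i$ has the largest load in at least $m$ of its pools with probability $s_m(\bl^j)+o(1)$. For the rounded and exact measures, these pools have equal readings. For the PCR measure, their readings lie within $\log(1+n)+\sigma G^*$ of $Kx_i$. This variable is tight and $\omega\to\infty$, so the probability that they fail to agree tends to $0$. This proves the bound on $FNR$.

Suppose now that $i$ is not defective but is declared so. Take an item of largest load in each of the $m$ pools whose readings agree. The loads of these items lie in an interval of length $\Omega/K$. Here $\Omega=\omega+\log(1+n)+2\sigma G^*$ for the PCR measure, $\Omega=1$ otherwise, and $1/\infty=0$. So for some $b\in\{1,\dots,m\}$ there are disjoint non-empty sets of layers $J_1,\dots,J_b$, of total size $m$, and distinct items $i_1,\dots,i_b$ such that
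\begin{enumerate}
\item[(a)] each $i_r$ is defective and lies in all the pools $a_\ell$, $\ell\in J_r$;
\item[(b)] the loads of $i_2,\dots,i_b$ are within $\Omega/K$ of that of $i_1$.
\end{enumerate}
There is a bounded number of choices for the sets $J_r$. By \eqref{eq:blocks}, the probabilities of (a), summed over $i_1,\dots,i_b$, add up to $O(k^{b-m})$.

The event (a) and the variable $\Omega$ depend only on the pools, on $D$ and on the noise. Given these, (b) has probability at most $(2A\Omega/K)^{b-1}$, read as $1$ if $b=1$. Given (a), the mean of $n$ is still bounded, so the mean of $\Omega^{b-1}$ is $O(\omega^{m-1})$. The probability that $i$ is wrongly declared defective is therefore
\[
O\Big(\omega^{m-1}\sum_{b=1}^mk^{b-m}K^{1-b}\Big)=O(\omega^{m-1}M^{1-m})=o(p),
\]
by \eqref{eq:omega}. Summing over $i$ gives $FPR\to0$.
\end{proof}

Applying the proposition to mixtures with sensitivity at least $1-\epsilon'$, where $\epsilon'<\epsilon$, we get $\limsup E^*(\epsilon,\eta)/p\le e_m(\epsilon')$. Theorem~\ref{thm:main}(i) follows from the continuity of $e_m$.

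\begin{remark}\label{rem:grid}
Let $m=2$ and $p_i=p$, use the rounded or exact measure, and assume that $pM\to\infty$. A class with regular profile $(\lambda,\dots,\lambda)$ of length $L$ can then be replaced by the deterministic grids of \cite{JM20}. Take a prime $n\sim\lambda/p$ and cut the class into batches of $n^2$ items. Since $n^2=o(N)$, an incomplete batch can be left untested. Identify a batch with $(\mathbb Z/n\mathbb Z)^2$ and test all the lines in $L$ directions. This uses $L/n\sim pL/\lambda$ tests per item.

The $L$ lines through an item have no other point in common. A defective item thus has the largest load in two of them with probability tending to $s_2(\lambda,\dots,\lambda)$, and its smallest reading then occurs at least twice. Two given lines through a non-defective item have the same positive reading with probability at most $Anp/K=o(p)$. So Proposition~\ref{prop:rates} also holds for the design and the decoder of \cite{JM20}.
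\end{remark}

\section{A lower bound for all one-step procedures}\label{sec:lower}

Fix $c>0$ and $\delta\in(0,1)$. Let $S(c)$ be the supremum of the sensitivities of mixtures with cost at most $c$. Until the last proof of the section, we consider a deterministic procedure with $T\le ck$ pools. The constants $C_0,C_1,C_2$ depend only on $c,\delta,m,A$ and $\sigma$, and all $o(1)$ terms are uniform over such procedures. We may assume that $Ap\le1/2$ and $k\ge1$.

Define the \emph{levels} of the items and of the pools by
\[
X_i=\lceil Kx_i\rceil\in\{0,\dots,K\},\qquad Y_a=\max_{i\in a}X_i ,
\]
and write $X$ and $Y$ for the corresponding vectors. For the exact measure, $K$ denotes in this section an auxiliary integer larger than $k$, to be chosen in Lemma~\ref{lem:info}. This does not change $M$. A defective item $i$ is \emph{seen} in a pool $a$ if $i\in a$ and $Y_a=X_i$. We write $V_i$ for the set of pools in which $i$ is seen.

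\subsection{Clusters of pools}

The \emph{mass} of a set $B$ of items is $\pi(B)=\sum_{i\in B}p_i$. Choose $\Lambda\ge1$ such that $\lambda e^{1-\delta\lambda}\le\delta/c$ for all $\lambda>\Lambda$, and set
\[
L_0=\lceil c\Lambda/\delta\rceil,\qquad\beta=\delta/L_0^2 .
\]
A pool is \emph{large} if its mass exceeds $\Lambda$, and \emph{small} otherwise. An item is \emph{busy} if it lies in more than $L_0$ small pools. The masses of the small pools add up to at most $\Lambda ck$, so
\begin{equation}\label{eq:busy}
\pi(\{\text{busy items}\})\le\Lambda ck/L_0\le\delta k .
\end{equation}

The \emph{core} $a^\circ$ of a small pool $a$ is the set of its items that are not busy. We form a graph on the small pools by joining $a$ and $b$ when $\pi(a^\circ\cap b^\circ)>\beta$. Repeated pools are distinct vertices. Since $\sum_b\pi(a^\circ\cap b^\circ)\le L_0\Lambda$, all degrees are at most $L_0\Lambda/\beta$.

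For an item $i$ that is not busy, let $\mathcal P_i$ be the set of small pools that contain it. The \emph{clusters} of $i$ are the connected components of the graph induced on $\mathcal P_i$. Let $\mathcal B$ be the family of all non-empty subsets of clusters, over all such items. A cluster is connected and has at most $L_0$ vertices, so each member of $\mathcal B$ lies in a ball of radius $L_0$ of the graph. There are at most $T$ such balls, and their sizes are bounded in terms of $c$ and $\delta$. Therefore
\begin{equation}\label{eq:few}
|\mathcal B|\le C_0k .
\end{equation}

We call a defective item $i$ \emph{faint} if it is not busy, it is seen in no large pool, and $V_i$ meets at most $m-1$ of its clusters. In that case $V_i$ is a union of at most $m-1$ members of $\mathcal B$.

\subsection{Counting the items that are not faint}

\begin{proposition}\label{prop:count}
The mean number of defective items that are not faint is at most $(S(c)+4\delta+o(1))k$.
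\end{proposition}

\begin{proof}
Set $u_v=\int_{v/K}^1f$ for $0\le v\le K$. A defective item has level $v$ with probability $u_{v-1}-u_v\le A/K$. Given $X_i=v$, say that another item $j$ \emph{covers} $i$ if $X_j>v$. These events are independent, with probabilities $p_ju_v$. The item $i$ is seen in one of its pools exactly when no item of that pool covers it.

By \eqref{eq:busy}, the mean number of busy defective items is at most $\delta k$. The mean number of defective items whose level $v$ satisfies $u_v<\delta$ is at most $(\delta+A/K)k$. Any other defective item of a large pool $a$ is seen in $a$ with probability at most $e^{1-\delta\pi(a)}$. Summing over items and large pools gives at most $\sum_{a\text{ large}}\pi(a)e^{1-\delta\pi(a)}\le\delta k$. So the defective items that are busy or seen in a large pool have mean number at most $(3\delta+o(1))k$.

Now fix an item $i$ that is not busy, give it the profile $\bl^i=(\pi(a^\circ))_{a\in\mathcal P_i}$, and condition on $X_i=v\ge1$. For $a\in\mathcal P_i$, let $a'$ be obtained from $a^\circ$ by removing $i$, and by removing the cores of all pools in the other clusters of $i$. Pools in different clusters are not adjacent, so $\pi(a')\ge\pi(a^\circ)-L_0\beta-Ap$. The probability $q_a$ that no item of $a'$ covers $i$ thus satisfies
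\begin{equation}\label{eq:qa}
q_a\le e^{-\pi(a')u_v}\le e^{-\pi(a^\circ)u_v}+L_0\beta+Ap .
\end{equation}

Call a cluster \emph{open} if it contains a pool $a$ such that no item of $a'$ covers $i$. Every cluster that meets $V_i$ is open. Different clusters are open independently, because they depend on disjoint sets of items. Harris' inequality \cite{Har60} states that, for independent Bernoulli variables, the probability of an intersection of increasing events is at least the product of their probabilities. It gives
\[
\P(\text{the cluster }\Gamma\text{ is open}\mid X_i=v)\le1-\prod_{a\in\Gamma}(1-q_a).
\]
Consider independent trials with success probabilities $(q_a)_{a\in\mathcal P_i}$. The number of open clusters is stochastically dominated by the number of clusters that contain a success, and hence by the number of successes. By \eqref{eq:qa} and $|\mathcal P_i|\le L_0$, a coupling of the trials yields
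\[
\P(V_i\text{ meets at least }m\text{ clusters}\mid X_i=v)\le\phi_m(\bl^i,u_v)+\delta+L_0Ap .
\]
The function $\phi_m(\bl^i,\cdot)$ is monotone with values in $[0,1]$, so
\[
\sum_{v=1}^K(u_{v-1}-u_v)\phi_m(\bl^i,u_v)\le s_m(\bl^i)+A/K .
\]

Finally, give the empty profile to each busy item, and consider the mixture in which $\bl^i$ has weight $p_i/k$. Its cost is
\[
\frac1k\sum_{\substack{a\text{ small}\\ a^\circ\neq\emptyset}}\ \sum_{i\in a^\circ}\frac{p_i}{\pi(a^\circ)}\le\frac Tk\le c .
\]
Hence $\sum_ip_is_m(\bl^i)\le S(c)k$. Adding the contributions completes the proof.
\end{proof}

\subsection{Faint items cannot be found}

The readings of a faint item have a short description. If the decoder found many faint items, it would turn these into a description of $X$ that is too short. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, in natural units.

\begin{proposition}\label{prop:encoding}
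Let $F$ be the set of faint items that belong to $\hD$. Then
\[
\E|F|\cdot\log\frac1{2A^2pM^{m-2}}\le C_1k+(\log3)\,\E|\hD|+I(X;\hD\mid Y).
\]
\end{proposition}

\begin{proof}
We choose a family $\mathcal C$ of sets of pools, an integer $b$ and a number $\gamma\in(0,1]$.
\begin{itemize}
\item If $K\le k$, take $\mathcal C=\mathcal B$, $b=m-1$ and $\gamma=1/K$.
\item If $K>k$, let $\mathcal C$ consist of the non-empty unions of at most $m-1$ members of $\mathcal B$, and take $b=1$ and $\gamma=1/(Kk^{m-2})$. Here $|\mathcal C|\le|\mathcal B|^{m-1}$.
\end{itemize}
In both cases, the set $V_i$ of a faint item is a union of at most $b$ members of $\mathcal C$. Moreover, by \eqref{eq:few},
\begin{equation}\label{eq:gamma}
\gamma^b=\frac1{KM^{m-2}},\qquad\gamma K|\mathcal C|\le C_1k .
\end{equation}

A \emph{description} is a quadruple $(z,g,d,t)$. Here $z\in\{0,\dots,K\}^N$, $g$ is a subset of $\{1,\dots,K\}\times\mathcal C$, $d$ is a set of items, and $t$ is a map from $d$ to $\{0,*,1,\dots,K\}$. The pair $(z,g)$ determines a vector $y$ by
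\[
y_a=\max\big(\{z_i:i\in a\}\cup\{v:(v,B)\in g,\ a\in B\}\big).
\]
We give the description the weight
\[
\P(X=z)\cdot\frac{\gamma^{|g|}}{(1+\gamma)^{K|\mathcal C|}}\cdot\P(\hD=d\mid Y=y)\cdot\prod_{i\in d}\tau(t_i),
\]
where $\tau(0)=\tau(*)=1/3$ and $\tau(v)=1/(3K)$ for $1\le v\le K$. The conditional probability is taken to be $0$ if $\P(Y=y)=0$. Summing successively over $t$, $d$, $g$ and $z$ shows that the total weight is at most $1$.

The set $F$ is a function of $(X,\hD)$. To each possible value of $(X,\hD)$ we attach the following description.
\begin{itemize}
\item The vector $z$ is $X$ with the entries in $F$ replaced by $0$.
\item For each $i\in F$, write $V_i$ as a union of at most $b$ sets $B\in\mathcal C$, and put the pairs $(X_i,B)$ in $g$.
\item Take $d=\hD$. Set $t_i=0$ for $i\in\hD\setminus F$. For $i\in F$, set $t_i=*$ if $V_i\ne\emptyset$, and $t_i=X_i$ otherwise.
\end{itemize}
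For this description we have $y=Y$. Indeed, every term in the definition of $y_a$ is at most $Y_a$. If $Y_a>0$, some item $i$ is seen in $a$. Then either $i\notin F$ and $z_i=Y_a$, or $i\in F$ and $g$ contains a pair $(Y_a,B)$ with $a\in B$.

It follows that the description determines $(X,\hD)$. If $i\notin d$ or $t_i=0$, then $X_i=z_i$. If $t_i=*$, then $X_i=\min_{a\ni i}y_a$. In the remaining case $X_i=t_i$.

Let $Q$ be the weight of the description attached to $(X,\hD)$, and let $P(\cdot)$ denote probability mass functions evaluated at the random outcome. Distinct outcomes have distinct descriptions, so $\E[Q/P(X,\hD)]\le1$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\log\frac{Q}{P(X,\hD)}\le0 .
\end{equation}

We now bound $Q$ from below. For $v\ge1$ we have $\P(X_i=0)/\P(X_i=v)\ge K/(2A^2p)$, so the first factor of $Q$ is at least $P(X)\,(K/(2A^2p))^{|F|}$. Each item of $\hD$ contributes a factor $1/3$. In addition, each item of $F$ contributes either a factor at least $\gamma^b$ through $g$, or a factor $1/K\ge\gamma^b$ through $t$. By \eqref{eq:gamma},
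\[
\frac{Q}{P(X,\hD)}\ge\big(2A^2pM^{m-2}\big)^{-|F|}\,e^{-C_1k}\,3^{-|\hD|}\,\frac{P(\hD\mid Y)}{P(\hD\mid X)} .
\]
Since $Y$ is a function of $X$, the logarithm of the last ratio has mean $-I(X;\hD\mid Y)$. The claim follows from \eqref{eq:jensen}.
\end{proof}

\subsection{The information carried by the readings}

The measure enters the lower bound only through the next lemma.

\begin{lemma}\label{lem:info}
We have $I(X;\hD\mid Y)\le C_2k$ for the rounded and PCR measures. The same holds for the exact measure if the auxiliary integer $K$ is a large enough power of $2$.
\end{lemma}

\begin{proof}
For the rounded measure, $\hD$ is a function of $Y$, and the information is $0$.

For the exact measure, let $K=2^j$ and $j\to\infty$, keeping the procedure fixed. The $\sigma$-fields generated by $Y$ increase to the one generated by the readings. The set $\hD$ is a function of the readings and takes finitely many values. By martingale convergence, its conditional entropy given $Y$ tends to $0$. This entropy bounds $I(X;\hD\mid Y)$.

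For the PCR measure, let $\zeta_a=\pi(a)/K$. Set $W_a=1$ if $Y_a=0$, and otherwise
\[
W_a=\frac1{1+\zeta_a}\sum_{i\in a\cap D}e^{Kx_i-Y_a}.
\]
Put $U_a=\log W_a+\sigma G_a$. If $Y_a>0$ then $R_a=Y_a+\log(1+\zeta_a)+U_a$, so $\hD$ is a function of $(Y,U)$. Both $X$ and $Y$ are functions of the vector of loads $x$. Therefore
\[
I(X;\hD\mid Y)\le I(X;U\mid Y)\le I(x;U)\le\frac1{2\sigma^2}\sum_a\E(\log W_a)^2 .
\]
The last sum is the mean relative entropy of the law of $U$ given $x$ with respect to the law of $(\sigma G_a)$, which bounds $I(x;U)$. Since $(\log w)^2\le w+1/w$, it suffices to bound the means of $W_a$ and $1/W_a$ on $\{Y_a>0\}$, uniformly in $a$.

Let $x_i'$ be the largest load in $a\setminus\{i\}$, or $0$ if this set is empty. It is independent of $x_i$. At most one item has $x_i>x_i'$, so
\[
\sum_{i\in a\cap D}e^{Kx_i-Y_a}\le1+\sum_{i\in a}\ind{0<x_i\le x_i'}\,e^{-K(x_i'-x_i)} .
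\]
The term of index $i$ has mean at most $Ap_i/K$. Hence $\E(W_a\ind{Y_a>0})\le(1+A\zeta_a)/(1+\zeta_a)\le A$.

Next let $n_a$ be the number of items of level $K$ in $a$. On $\{Y_a>0\}$, the sum in the definition of $W_a$ is at least $e^{-1}\max(1,n_a)\ge(1+n_a)/(2e)$. The variable $n_a$ is a sum of independent indicators, with mean at least $\zeta_a/A$. Thus
\[
\E\frac1{1+n_a}=\int_0^1\E(t^{n_a})\,\dd t\le\int_0^1e^{-(1-t)\zeta_a/A}\,\dd t\le\min(1,A/\zeta_a).
\]
This gives $\E(W_a^{-1}\ind{Y_a>0})\le2e(1+A)$, and we conclude with $T\le ck$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that $\liminf E^*(\epsilon,\eta)/p<c$. Along a subsequence there are procedures with $T\le ck$, $FNR\le\epsilon$ and $FPR\le\eta$. Condition on the internal randomness of such a procedure, apply Propositions~\ref{prop:count} and~\ref{prop:encoding} and Lemma~\ref{lem:info}, and average. Since $\E|\hD|\le(1+\eta)k$, we obtain, as soon as $2A^2pM^{m-2}<1$,
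\[
1-\epsilon\le\frac{\E|D\cap\hD|}{k}\le S(c)+4\delta+o(1)+\frac{C_1+C_2+(1+\eta)\log3}{-\log(2A^2pM^{m-2})} .
\]
The last term tends to $0$. Letting $\delta\to0$ gives $S(c)\ge1-\epsilon$. Hence $e_m(\epsilon')\le c$ for all $\epsilon'\in(\epsilon,1)$, and $e_m(\epsilon)\le c$ by continuity.
\end{proof}

\section{Optimal choice of the pool sizes}\label{sec:sizes}

\subsection{The cost of one identified item}

We use the clocks of \eqref{eq:clocks}, and say that clock $\ell$ is running at time $u$ if $\xi_\ell>u$.

\begin{lemma}\label{lem:holding}
For a profile of length $L$, let $t_j$ be the mean time during which exactly $j$ clocks are running. Then $t_1\ge2t_2\ge\dots\ge Lt_L$ and $\sum_jjt_j=c(\bl)$. Moreover,
\[
s_m(\bl)\le\sum_{j\ge m}t_j\le c(\bl)/\kappa_m .
\]
\end{lemma}

\begin{proof}
Let $\nu_j$ be the total rate of the running clocks when $j$ of them remain. By lack of memory, $t_j=\E(1/\nu_j)$. Condition on the set $B$ of these clocks, with $j\ge2$. Clock $\ell\in B$ is the next to stop with probability $\lambda_\ell/\nu_j$, so the conditional mean of $\nu_{j-1}$ is
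\[
\nu_j-\sum_{\ell\in B}\lambda_\ell^2/\nu_j\le\nu_j(1-1/j).
\]
Jensen's inequality gives $(j-1)t_{j-1}\ge jt_j$. By \eqref{eq:clocks}, we have $c(\bl)=\sum_jjt_j$ and $s_m(\bl)\le\E\xi_{(m)}=\sum_{j\ge m}t_j$.

Since $jt_j$ is non-increasing, we can write $jt_j=\sum_{n=j}^Ld_n$ with $d_n\ge0$. Then
\[
\sum_{j\ge m}t_j=\sum_{n=m}^Ld_n\sum_{j=m}^n\frac1j\le\frac1{\kappa_m}\sum_{n=1}^Lnd_n=\frac{c(\bl)}{\kappa_m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
The lemma gives $e_m(\epsilon)\ge\kappa_m(1-\epsilon)$. Take $L$ attaining the minimum that defines $\kappa_m$, and let $\lambda$ be such that the regular profile $(\lambda,\dots,\lambda)$ of length $L$ has sensitivity $1-\epsilon$. As $\epsilon\to1$ we have $\lambda\to\infty$. By \eqref{eq:clocks} and scaling, $\lambda(1-\epsilon)$ then tends to the mean of the $m$th largest of $L$ standard exponential variables, which is $\sum_{j=m}^L1/j$. So the cost $L/\lambda$ is equivalent to $\kappa_m(1-\epsilon)$.

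For $m=2$, the quantity $L^{-1}\sum_{j=2}^L1/j$ is the average of the first $L$ terms of $0,\frac12,\frac13,\dots$. It equals $1/4$ for $L=2$ and $5/18$ for $L=3$, and all later terms of the sequence are below $5/18$. So $\kappa_2=18/5$ if $L_{\max}\ge3$.

Finally, take a mixture of cost $c$ with $\sum_jw_js_{m+1}(\bl^j)\ge1-\epsilon$. Delete the smallest entry of each non-empty profile $\bl^j$, and let $\Delta_j$ be the resulting decrease of its cost, with $\Delta_j=0$ for an empty profile. The new profile has $s_m$ at least $s_{m+1}(\bl^j)$. Also
\[
s_{m+1}(\bl^j)\le\Big(\E\sum_\ell\xi_\ell^2\Big)^{1/2}\le\big(2\Delta_jc(\bl^j)\big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\sum_jw_j\Delta_j\ge(1-\epsilon)^2/(2c)$. Hence $e_m(\epsilon)\le c-(1-\epsilon)^2/(2c)$. Letting $c$ tend to $e_{m+1}(\epsilon)$ proves the strict inequality.
\end{proof}

\subsection{Equal pool sizes are optimal at high resolution}

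\begin{proposition}\label{prop:regular}
Let $2\le L_{\max}<\infty$ and $\mu>0$. The supremum of $s_2(\bl)-\mu c(\bl)$ is attained by a regular profile.
\end{proposition}

\begin{proof}
Use the coordinates $1/\lambda_\ell\in[0,\infty)$, where $0$ stands for a missing pool. By \eqref{eq:clocks} the objective is continuous. It vanishes at the empty profile and is negative when $c(\bl)>1/\mu$. So there is a maximizer $\bl$, of some length $L$ and cost $c$. We order it as $\lambda_1\le\dots\le\lambda_L$.

\medskip\noindent\emph{Profiles with $L\le3$.}
If $L\le1$ the profile is regular. If $L=2$, then $s_2$ is a decreasing function of $\lambda_1+\lambda_2$. At a fixed cost, this sum is smallest when $\lambda_1=\lambda_2$.

Let $L=3$. For independent standard exponential variables $\chi,\chi'$, set $\Psi(t,t')=\E\min(1,t\chi+t'\chi')$. This function is symmetric, concave and non-decreasing in each variable. In the notation of Lemma~\ref{lem:holding} and its proof, $\xi_{(2)}$ has the law of $\chi/\nu_3+\chi'/\nu_2$, with $(\chi,\chi')$ independent of $(\nu_3,\nu_2)$. That lemma gives $t_3\le c/9$ and $t_2+t_3\le5c/18$. Therefore
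\[
s_2(\bl)\le\Psi(t_3,t_2)\le\Psi(t_3,5c/18-t_3)\le\Psi(c/9,c/6).
\]
The first step is Jensen's inequality. The last holds because $(c/9,c/6)$ is a convex combination of $(t_3,5c/18-t_3)$ and $(5c/18-t_3,t_3)$. The right-hand side is the sensitivity of the regular profile with length $3$ and cost $c$, which is thus a maximizer.

\medskip\noindent\emph{A bound on $\lambda_L$ when $L\ge4$.}
For $u>0$, put
\[
r_\ell=\frac1{e^{\lambda_\ell u}-1},\qquad Z=\prod_{\ell}(1-e^{-\lambda_\ell u}),\qquad J_\ell=Zr_\ell\sum_{j\ne\ell}r_j .
\]
So $J_\ell$ is the probability that trial $\ell$ and exactly one other trial succeed. Deleting entry $\ell$ lowers $s_2$ by $\int_0^1J_\ell\,\dd u$, and $\partial s_2/\partial\lambda_\ell=-\int_0^1uJ_\ell\,\dd u$. At a maximizer we therefore have, for every $\ell$,
\begin{equation}\label{eq:optimality}
\lambda_\ell^2\int_0^1uJ_\ell\,\dd u=\mu
\qquad\text{and}\qquad
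\int_0^1J_\ell\,\dd u\ge\frac\mu{\lambda_\ell}.
\end{equation}
With $x=\lambda_Lu$, these imply $\int_0^{\lambda_L}(x-1)J_L\,\dd x\le0$.

Let $\rho_\ell=\lambda_\ell/\lambda_L\le1$ and $h_n(x)=e^{-2x}(1-e^{-x})^{n-2}$. We have
\[
J_L=\sum_{j<L}e^{-(1+\rho_j)x}\prod_{\ell\ne j,L}(1-e^{-\rho_\ell x}).
\]
Since $y/(e^y-1)$ is decreasing, each ratio $(1-e^{-\rho_\ell x})/(1-e^{-x})$ is non-decreasing in $x$. So for $2\le n\le L$, the ratio $J_L/h_n$ is positive and non-decreasing on $(0,\infty)$. Comparing it with its value at $x=1$ gives
\[
I_n(\lambda_L)\le0,\qquad\text{where}\quad I_n(z)=\int_0^z(x-1)h_n(x)\,\dd x .
\]
Expanding $h_n$, we find
\[
I_n(z)=\sum_{j=2}^n(-1)^j\binom{n-2}{j-2}\bigg(\frac1{j^2}-\frac1j-e^{-jz}\Big(\frac{z-1}j+\frac1{j^2}\Big)\bigg).
\]
In particular $I_4(2.42)=\frac1{144}-0.006795\ldots>0$ and $I_6(1.59)=\frac3{200}-0.014189\ldots>0$. As $I_n$ increases on $[1,\infty)$, we conclude that
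\begin{equation}\label{eq:lambdaL}
\lambda_L<2.42\quad\text{if }L\ge4,\qquad\lambda_L<1.59\quad\text{if }L\ge6 .
\end{equation}

\medskip\noindent\emph{Regularity when $L\ge4$.}
Suppose that $\rho=\rho_1<1$. By \eqref{eq:optimality}, $\int_0^1u(\rho^2J_1-J_L)\,\dd u=0$. We reach a contradiction by showing that
\begin{equation}\label{eq:difference}
\frac{\rho^2J_1-J_L}{Z}=(\rho^2r_1-r_L)\sum_{1<j<L}r_j-(1-\rho^2)r_1r_L
\end{equation}
is negative for all $u\in(0,1]$.

Let $L\ge6$. The derivative of $y^2/(e^y-1)$ has the sign of $2(1-e^{-y})-y$. This concave function vanishes at $0$ and equals $0.0021\ldots$ at $1.59$, so it is positive on $(0,1.59]$. By \eqref{eq:lambdaL}, comparing $y=\rho x$ with $y=x$ gives $\rho^2r_1<r_L$. So \eqref{eq:difference} is negative.

Let $L\in\{4,5\}$. Then $\sum_{1<j<L}r_j\le3r_1$, and it suffices to prove that $3(\rho^2r_1-r_L)<(1-\rho^2)r_L$. This is the inequality
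\[
\frac{e^x-1}{e^{\rho x}-1}<\frac{4-\rho^2}{3\rho^2}.
\]
Its left-hand side increases with $x$, because $y/(1-e^{-y})$ is increasing. By \eqref{eq:lambdaL}, we may thus take $x=z=2.42$. The inequality then reads $g(\rho z)>g(z)$, where $g(y)=(4z^2-y^2)(e^y-1)/y^2$. Logarithmic differentiation shows that, on $(0,z]$, the derivative $g'(y)$ has the sign opposite to that of
\[
\psi(y)=2(1-e^{-y})-y+\frac{y^3}{4z^2}.
\]
The function $\psi'$ is convex, with $\psi'(0)=1$ and $\psi'(z)=2e^{-z}-1/4<0$. So $\psi$ first increases and then decreases on $[0,z]$. Since $\psi(0)=0$ and $\psi(z)=0.0071\ldots>0$, it is positive on $(0,z]$. Hence $g$ is decreasing there, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
By Proposition~\ref{prop:regular}, the function $\Phi$ of Lemma~\ref{lem:dual} is unchanged when only regular profiles are allowed. This extends to $L_{\max}=\infty$ by taking a supremum over finite values. By Lemma~\ref{lem:dual}, $e_2$ is unchanged as well.

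For a given finite family of profiles, choosing the weights is a linear program with two constraints besides non-negativity. It has an optimal solution with at most two non-zero weights. Mixing with the empty profile allows us to make the sensitivity exactly $1-\epsilon$ without raising the cost, which gives the description as a convex envelope. Finally, for a regular profile of length $L$, the substitution $t=1-e^{-\lambda u}$ gives
\[
1-s_2(\lambda,\dots,\lambda)=\frac1\lambda\int_0^{1-e^{-\lambda}}\Big(Lt^{L-1}+\frac{t^L}{1-t}\Big)\dd t=\epsilon_{L,\lambda}.\qedhere
\]
\end{proof}

\section{Application to pooled PCR testing and open questions}\label{sec:open}

In this section we take $L_{\max}=\infty$.

\paragraph{The value of precision.}
If $M=p^{-\alpha+o(1)}$ for a fixed $\alpha>0$ and $1/\alpha$ is not an integer, both parts of Theorem~\ref{thm:main} apply with $m=2+\lfloor1/\alpha\rfloor$. A better instrument or a larger batch thus brings no first-order gain until $\alpha$ crosses the inverse of an integer. At that point the cost drops, by Theorem~\ref{thm:steps}. Beyond $\alpha=1$ there is no further gain. In that range, a numerical evaluation of \eqref{eq:regular} gives about $5.4$ tests per defective item for $\epsilon=0.1$, and about $10.3$ for $\epsilon=0.01$.

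\paragraph{Comparison with binary tests.}
Take the exact measure and $k=N^\theta$, where $\theta\in(0,1)$ and $1/\theta$ is not an integer. The optimal number of tests is then $(e_{\lceil1/\theta\rceil}(\epsilon)+o(1))k$, against $(1-\epsilon+o(1))k\log_2(N/k)$ for binary tests.

\paragraph{Noise, sums and individual risks.}
Under the hypotheses of Theorem~\ref{thm:main}, the PCR measure has the same optimal efficiency as the rounded maximum. This justifies, in this limit, the idealization made in \cite{JM20}. That paper also suggests placing items at higher risk in smaller pools. Our algorithm uses the risks only through their sum $k$, while the lower bound allows any use of them. So when $p_i\le Ap$ and all missed items count equally, individual risks bring no first-order gain.

\paragraph{Critical resolutions.}
If $pM^{m-1}$ converges to a positive constant, Theorem~\ref{thm:main} only places the limit points of $E^*(\epsilon,\eta)/p$ between $e_m(\epsilon)$ and $e_{m+1}(\epsilon)$. We do not know the optimal efficiency in this window.

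\paragraph{Equal pool sizes for $m\ge3$.}
We expect Proposition~\ref{prop:regular} to hold for every $m$, but have proved it only for $m=2$. For $m\ge3$, the limit is given by the variational formula \eqref{eq:em}.

\paragraph{Limits of the model.}
We have assumed that any defective item makes its pool positive, so detection limits and handling errors are not covered. The constant in \eqref{eq:few} is very large, and our proof gives no useful lower bound at a given prevalence such as $p=10^{-2}$. Finding the optimal one-step design at a fixed prevalence remains open.

\end{document}
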